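\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\widetilde O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\va}{\mathbf a}
\newcommand{\ga}{\alpha}
\begin{document}

\title{Optimal Spectrum Allocation in Sublinear Time for Dense Device-to-Device Ad-Hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dense Device-to-Device (D2D) network, $N$ links share $K$ channels by time division, and each link knows only its own Quality of Service (QoS) on each channel. The worst-case guarantee for existing carrier-sensing auctions is of order $N^3$ iterations. We determine, up to polylogarithmic factors, the air time that an optimal allocation requires. We give a randomized protocol that finds an exactly optimal time-frequency allocation in $\tO(K+N/K)$ mini-slots, using one half-duplex radio per link and busy/idle sensing. We prove that every protocol needs $\Omega((K+N/K)/\ln N)$ mini-slots. Thus a network with $\sqrt N$ channels can be coordinated in $\tO(\sqrt N)$ mini-slots. Whenever $N\ge K^2$, finding the optimum takes only a polylogarithmic factor longer than letting every link send one bit. The protocol tracks channel prices at many precisions at once, so that the entire price trajectory costs about as much to broadcast as one price vector.
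\end{abstract}

\section{Introduction}
A dense D2D network has many more links than channels and no controller that knows the channel states. Before sending data, the links must agree on who uses which channel in which time slot. This agreement consumes air time, and it must be renewed whenever the channels change. Its duration therefore limits the size of a network that can operate at its optimum.

Boyarski, Wang and Leshem~\cite{BWL} proposed a complete learning protocol for such networks, in which the agreement is reached by an auction run through carrier sensing. With $N$ links, $K$ channels and $Q$ QoS levels, they bound the auction by $O(N^3Q)$ iterations of $N/K$ contention windows each. They observe that this bound is loose in simulations, and they truncate the auction in their practical design. This leaves a basic question: how much air time does an optimal allocation need, under the best possible protocol?

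We show that the answer is $K+N/K$ mini-slots, up to factors polylogarithmic in $N$ and $Q$, when the mean QoS of a link depends on its channel. The difficulty is clearest at $N=K^2$. In the allotted time, a link can hear the vector of channel prices only polylogarithmically many times, and a typical link can report only polylogarithmically many of its $K$ values. Yet the exact optimum may depend on chains of displacements that pass through all the channels.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:protocol} describes the protocol. Section~\ref{sec:analysis} states and proves the upper and lower bounds. Section~\ref{sec:practical} discusses consequences and limitations, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
\subsection{Schemes based on Explicit Signaling}
Many multi-player bandit algorithms send the local estimates to a leader, which solves the assignment problem~\cite{BEACON,survey}. The leader must then receive $NK$ numbers. Price-based methods reduce this traffic. Market-clearing prices for $K$ goods can be found with $\tO(K)$ aggregate demand queries~\cite{PLW}. Broadcasting the prices and collecting the demands for every query takes $\tO(K^2+N)$ mini-slots in total.

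The best earlier bound that we know for our model follows from the cutting-plane method of Blikstad \emph{et al.}~\cite{BBEMN}, who settled a communication problem raised in~\cite{DNO} and elsewhere. It gives $\tO(N)$ mini-slots on one channel. For minimum-cost flow on $K$ vertices, two-party protocols with $\tO(K^{3/2})$ bits appear in~\cite{GJ,BSW}.

\subsection{Auctions based on Carrier Sensing}
Naparstek and Leshem~\cite{NL} adapted the auction algorithm~\cite{Bertsekas} to carrier sensing by encoding bids as back-off times. This auction underlies the learning protocols in~\cite{ZBLN,BWL}. Faster variants are known for random channel models~\cite{NL,NZLJ}, but their speed is not guaranteed for arbitrary QoS tables.

\subsection{Contribution and Novelty of Our Work}
To our knowledge, no earlier protocol guarantees an optimal allocation in a number of mini-slots sublinear in $N$. We obtain the optimal order for all $N\ge K$, up to polylogarithmic factors. The upper bound has three main parts.
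\begin{enumerate}
\item We construct a potential function whose range is $\tO(K)$, regardless of the number of links. It uses a hierarchy of channel clusters that only splits, apart from rare global resets.
\item We show that the decrease of this potential pays for keeping every link informed of every price difference, to the precision that the link needs.
\item We show that random dithering prevents the radio of any single link from becoming a bottleneck.
\end{enumerate}

Several ideas are borrowed. Lowering a potential by shifting prices across an imbalanced cut is the principle of the dual flow algorithm in~\cite{dual}. Using coarse random estimates only to decide which exact values to read is a device from~\cite{BLN}. Our sampling arguments follow~\cite{BK,KKT}. We also use Euler-tour trees~\cite{HK}, parallel flow rounding~\cite{Cohen} and parallel undirected flows~\cite{Sherman,Agarwal}. Dithering is used in~\cite{BWL} to break ties.

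\section{System Model}\label{sec:model}
There are $K\ge2$ channels, forming the set $\cK$, and a frame has $M$ time slots. As in the analysis of~\cite{BWL}, the number of links is $N=KM$, and each link is to receive one time-frequency block. Link $n$ privately knows its mean QoS $q_{n,k}\in\{0,\ldots,Q\}$ on each channel $k$, in units of a basic service level, where $Q\ge2$. The table is arbitrary, and it may consist of quantized estimates. QoS that also depends on the time slot is treated in Section~\ref{sec:practical}.

An \emph{allocation} $\va=(a_1,\ldots,a_N)\in\cK^N$ puts $M$ links on every channel. Its social utility is
\begin{equation}
W(\va)=\sum_{n=1}^N q_{n,a_n},\qquad W^*=\max_{\va}W(\va).
\end{equation}

Coordination takes place in synchronized mini-slots. In each mini-slot a link tunes to one channel, and either emits a busy tone or senses. A sensing link learns only whether some link emits on that channel. The links know $N,K,Q$ and their own indices, and they have private random bits. A protocol \emph{succeeds} if every link outputs a block, the blocks are distinct, and the social utility is $W^*$.

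Let $L=\lceil c_0\ln(NQ)\rceil$, where $c_0$ is a sufficiently large absolute constant. The notation $\tO(\cdot)$ hides a fixed power of $L$, and a \emph{word} has $\tO(1)$ bits. An event holds with high probability (w.h.p.) if it fails with probability $O(e^{-L})$. We use fewer than $e^{L/2}$ such events. Real numbers are stored with $L^3$ binary places. The rounding errors are far below the slack in our estimates, and we do not track them.

\section{Protocol Structure for Multi-Scale Resource Allocation}\label{sec:protocol}
The protocol runs in epochs, starting from the allocation $a_n=1+(n\bmod K)$. An epoch either certifies that $\va$ is optimal or reduces $W^*-W(\va)$ by a constant factor. We first describe an \emph{ideal} epoch, in which exact prices are available to everyone. Section~\ref{sec:signal} describes the signaling that reproduces it.

The parameters are
\begin{gather*}
\Lambda=L^2,\qquad J=L^4,\qquad \theta=1/(20L^2),\\
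\sigma_j=e^{-L}\bigl(1+\tfrac1{4\Lambda}\bigr)^{j-1},\qquad B=20KD,
\end{gather*}
where $D=O(L^3)$ is the first index with $\sigma_D\ge e^L$.

\subsection{Prices, Bids and Clusters}
Fix the allocation $\va$ of the epoch. For every link $n$ and channel $k\ne a_n$, an \emph{arc} $\ga=(n,k)$ from $a_n$ to $k$ represents moving link $n$ to channel $k$. There are fewer than $N^2$ arcs, and every ordered pair of distinct channels is joined by at least one.

Each channel has a price $p_k$, and each link has a bid $u_n\ge0$. Write $U=\sum_nu_n$. The \emph{slack} of $\ga=(n,k)$ is
\begin{equation}\label{eq:slack}
s_\ga=u_n+(q_{n,a_n}-p_{a_n})-(q_{n,k}-p_k).
\end{equation}

The state also contains a number $\mu>0$ and partitions $\cP_0,\ldots,\cP_D$ of $\cK$, each refining the next. The partition $\cP_0$ consists of singletons, and $\cP_D=\{\cK\}$. The parts are called \emph{clusters}. The \emph{children} of a cluster of $\cP_j$ are the clusters of $\cP_{j-1}$ inside it. The \emph{level} of an arc is the least $j$ for which its ends share a cluster of $\cP_j$, and its \emph{scale} is $\sigma_\ga=\sigma_j$.

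At the start of the epoch, the owner of each arc draws a dither $\zeta_\ga=\Lambda+L\xi_\ga$, where the $\xi_\ga$ are independent exponential variables of mean one. W.h.p., $\zeta_\ga\le2\Lambda$. The \emph{weight} and the \emph{flow} of an arc are
\begin{equation}\label{eq:weight}
\tau_\ga=\exp(\zeta_\ga-s_\ga/\sigma_\ga),\qquad x_\ga=\mu\tau_\ga/\sigma_\ga .
\end{equation}
The flow measures how much of the link wants to move. The scale is the precision to which the link must know the price difference. For $S\subset\cK$, let $b(S)$ be the flow into $S$ minus the flow out of $S$, and let $w(S)$ be their sum.

A \emph{sample} keeps each arc independently with a probability $\rho_\ga$, by comparing $\rho_\ga$ with a fresh uniform threshold. An \emph{$r$-sample} uses $\rho_\ga=\min\{1,r\tau_\ga\}$. A \emph{full sample} uses $\rho_\ga=\min\{1,J\max(\tau_\ga,x_\ga)\}$. A kept arc has $\hat\tau_\ga=\tau_\ga/\rho_\ga$ and $\hat x_\ga=x_\ga/\rho_\ga$, and other arcs have $\hat\tau_\ga=\hat x_\ga=0$. We define $\hat b$ and $\hat w$ from $\hat x$.

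Algorithm~\ref{alg:epoch} gives the epoch. Its steps are explained next.

\begin{algorithm}[t]
\small
\caption{One epoch, starting from allocation $\va$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Draw the dithers. Set $p=0$, all $u_n=Q+1$, $\mu=N(Q+1)$, and $\cP_j=\{\cK\}$ for $j\ge1$.
\LOOP
\STATE Update all bids. Then draw a $J$-sample.
\IF{$\|\hat\tau\|_1>2B$}
\STATE \emph{Reset:} set $\cP_j=\{\cK\}$ for all $j\ge1$.
\ELSIF{for some $j$, one of $L$ independent runs of $\textbf{Split}(j)$ returns a partition}
\STATE \emph{Split:} for the first such run, replace $\cP_j$ by its output.
\ELSE
\STATE Draw a new $J$-sample and set $(f,S)=\textbf{Balance}(\hat x)$.
\IF{$\hat b(S)>\hat w(S)/20$}
\STATE \emph{Price step:} let $j$ be the least level at which $S$ cuts a cluster. Raise all prices in $S$ by $\delta=\sigma_j/60$.
\ELSIF{$U<1$}
\STATE Declare $\va$ optimal and stop.
\ELSIF{$U\ge400\Lambda B\mu$}
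\STATE \emph{Reallocate} and start a new epoch.
\ELSE
\STATE Set $\mu\leftarrow\mu/2$.
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Bid Update and Cluster Splitting}
Let $X_n(u)$ be the total flow on the arcs of link $n$ if its bid were $u$. This is a decreasing function. The link draws fresh uniform variables $V_\ga\in[0,1)$ and uses the non-increasing estimate
\begin{equation}\label{eq:estimate}
\hat X_n(u)=\frac1J\sum_{\ga\text{ of link }n}\lfloor Jx_\ga(u)+V_\ga\rfloor .
\end{equation}
Bids lie on the grid of non-negative multiples of $1/\lceil100e^L\rceil$. If $\hat X_n(u_n)>3$, the link raises its bid to the least grid point with $\hat X_n\le3$. If $\hat X_n(u_n)<3/8$, it lowers its bid to the least grid point with $\hat X_n<3/8$. Otherwise it keeps its bid.

We call the hierarchy \emph{cohesive} if, however the children of a cluster are divided into two nonempty groups, the arcs between the groups have total weight at least $\theta$. Algorithm~\ref{alg:split} looks for a violation of this property.

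\begin{algorithm}[t]
\small
\caption{$\textbf{Split}(j)$}\label{alg:split}
\begin{algorithmic}[1]
\STATE Set $\cR=\cP_{j-1}$ and $m=|\cR|-|\cP_j|$.
\WHILE{$m>0$}
\STATE Draw a $10L$-sample. Merge the parts of $\cR$ that are joined by kept arcs of level $j$. Let $m'=|\cR|-|\cP_j|$.
\STATE If $m'>m/2$, return $\cR$. Otherwise set $m=m'$.
\ENDWHILE
\STATE Return nothing.
\end{algorithmic}
\end{algorithm}

\subsection{Balancing and Reallocation}\label{sec:realloc}
We use Sherman's flow algorithm~\cite{Sherman}, with the parallel congestion approximator and implementation of Agarwal \emph{et al.}~\cite{Agarwal}.

\begin{fact}[\cite{Sherman,Agarwal}]\label{fact:flow}
Consider a connected undirected graph with $m$ edges, capacities in $[1,C]$, and vertex demands that sum to zero. A randomized Parallel Random-Access Machine (PRAM) algorithm with depth $\mathrm{polylog}(mC)$ and work $m\,\mathrm{polylog}(mC)$ finds, with probability at least $1/2$, a flow meeting the demands and a vertex set $S$ with the following property. The largest ratio of flow to capacity on an edge is at most twice the ratio of the demand of $S$ to the capacity of its cut.
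\end{fact}

The output can be checked, so repetition gives success w.h.p. The routine $\textbf{Balance}(\hat x)$ applies Fact~\ref{fact:flow} to the kept arcs in sorted order, with capacities $\hat x_\ga$ and demands $\hat b(\{k\})$. After scaling, $C=e^{O(L)}$. The routine returns a signed flow $f$ with the same net inflows as $\hat x$, and a set $S$, such that
\begin{equation}\label{eq:balance}
|f_\ga|\le 2\hat x_\ga\,\hat b(S)/\hat w(S)\quad\text{for all }\ga.
\end{equation}

To \emph{reallocate}, draw a full sample and compute $f$ by $\textbf{Balance}$. Move the fraction $(\hat x_\ga-f_\ga)/7$ of link $n$ along each arc $\ga=(n,k)$. Then round the resulting fractional allocation, as in the proof of Lemma~\ref{lem:end}.

\subsection{Signaling}\label{sec:signal}
At most $K$ of the links jointly emulate a parallel computer, which we call the \emph{server}. It stores the exact prices and processes the samples. Two mechanisms keep its traffic small.

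\subsubsection{Price dissemination}
At the start of an epoch and after every reset, the server broadcasts all prices, and the forests below are emptied. After a split, it lists the members of all new parts except the largest part of each divided cluster.

Each arc has a uniform threshold $Y_\ga$ that is fixed for the epoch. \emph{The ideal algorithm never uses these thresholds.} Just before each price step, the server finds the set
\[
F=\{\ga:Y_\ga\le J\tau_\ga\}
\]
and broadcasts its changes, or all of it if the forests have just been emptied. For each $j$, all links maintain the same spanning forest of the arcs in $F$ of level at most $j$. An arc stays in this forest for as long as it is eligible.

The Euler tour of each tree is stored at the leaves of a balanced binary search tree of height less than $L$~\cite{HK}. A search-tree node represents a segment of the tour, from some channel $k$ to some channel $l$. After the price step, the server publishes $p_l-p_k$ if the node is new or altered, or if its last published value is wrong by more than $\sigma_j/(2L)$.

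Lemma~\ref{lem:prices} shows that each link can then estimate the weights of all its arcs within a factor $e$.

\subsubsection{Registration}
After every bid update, a link \emph{registers} each arc that has $\sigma_\ga>\mu$ and estimated weight at least $e^{-2L}$. It does so once per epoch, by broadcasting the ends of the arc, its QoS difference, $\zeta_\ga$ and $Y_\ga$. From then on the link uploads its bid in every iteration, and the server samples that arc on its behalf.

\section{Time Analysis of the Allocation Mechanism}\label{sec:analysis}
\begin{theorem}[Main Theorem]\label{thm:main}
Let $N=KM$ and $K,Q\ge2$.
\begin{enumerate}
\item[(a)] There is a protocol that runs for $\tO(K+N/K)$ mini-slots and succeeds on every QoS table with probability at least $1-1/(NQ)$. Its local computation is polynomial in $N$ and $\ln Q$.
\item[(b)] Every protocol that succeeds on every QoS table with probability at least $0.9$ needs $\Omega((K+N/K)/\ln N)$ mini-slots.
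\end{enumerate}
\end{theorem}

We first show that an ideal epoch has $\tO(K)$ iterations and little total movement. We then show that $O(L)$ epochs suffice, and finally we bound the signaling. Throughout, the execution is considered only up to the first failure of a high-probability event.

\subsection{Number of Iterations in an Epoch}
\begin{lemma}\label{lem:sample}
Suppose that the hierarchy is cohesive, and that arcs are kept independently with probabilities $\rho_\ga\ge\min\{1,J\tau_\ga\}$. W.h.p., for every $j$ the kept arcs of level at most $j$ connect each cluster of $\cP_j$, and for every $S\subset\cK$,
\[
|\hat b(S)-b(S)|\le \frac{w(S)}{100},\qquad|\hat w(S)-w(S)|\le \frac{w(S)}{100}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sample}.
\end{IEEEproof}

Define the potential
\begin{equation}\label{eq:potential}
\Psi=\frac U\mu+\sum_\ga\tau_\ga+\sum_{j=1}^D\bigl(K-|\cP_j|\bigr)\ge0,
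\end{equation}
and let $\Psi_0=1000\Lambda B=\tO(K)$. A move has \emph{gain} $\Gamma$ if it lowers $\Psi$ by $\Gamma$. It is \emph{regular} if
\begin{equation}\label{eq:regular}
\sum_\ga|\Delta\tau_\ga|+\frac1\mu\sum_n|\Delta u_n|\le120\,\Gamma .
\end{equation}

Lemmas~\ref{lem:bid}--\ref{lem:step} assume $\Psi\le\Psi_0$ before the move. Lemma~\ref{lem:count} verifies this assumption by induction. It implies $\tau_\ga\le e^L$, and hence
\begin{equation}\label{eq:positive}
s_\ga/\sigma_\ga\ge\Lambda-L\ge\Lambda/2>0 .
\end{equation}
The slacks of two opposite arcs sum to at most $U+2Q\le e^L$. An arc of level $D$ would therefore have weight at least $e^{\Lambda-1}>\Psi_0$. So there is no such arc, and $\cP_D$ is never split. Also, $\mu$ is halved only when $1\le U<400\Lambda B\mu$, so always
\begin{equation}\label{eq:mu}
\mu\ge1/(800\Lambda B).
\end{equation}

\begin{lemma}\label{lem:bid}
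W.h.p., the bid update of link $n$ is regular and leaves $X_n(u_n)\le4$. It also leaves $X_n(u_n)\ge1/4$, unless $u_n=0$.
\end{lemma}
\begin{IEEEproof}
When only $u_n$ changes,
\begin{equation}\label{eq:derivative}
d\Psi=\frac{1-X_n}{\mu}\,du_n,\qquad\sum_\ga|d\tau_\ga|=\frac{X_n}{\mu}\,|du_n|.
\end{equation}
These changes add over the links. We have $X_n(\mu\Psi_0)\le1$, since otherwise raising the bid to $\mu\Psi_0$ would lower $\Psi$ and yet make it exceed $\Psi_0$. So only the $e^{O(L)}$ grid points in $[0,2\mu\Psi_0]$ matter.

The estimate~\eqref{eq:estimate} is unbiased. Its terms are independent, lie within $1/J$ of their means, and have total variance at most $X_n/J$. By Bernstein's inequality, w.h.p.\ $\min(\hat X_n,5)$ and $\min(X_n,5)$ differ by at most $1/16$ at all these grid points. Between adjacent grid points, $X_n$ changes by a factor of at most $e^{1/100}$. The stated bounds follow. Moreover, $X_n\ge2$ throughout any increase of the bid, and $X_n\le1/2$ throughout any decrease. By~\eqref{eq:derivative}, each of the two terms on the left of~\eqref{eq:regular} is at most $2\Gamma$.
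\end{IEEEproof}

\begin{lemma}\label{lem:split}
W.h.p., the following hold in an iteration.
\begin{enumerate}
\item[(a)] A reset is regular and has gain at least $KD$. If there is no reset, then $\|\tau\|_1\le3B$.
\item[(b)] A split is regular and has gain at least $1/2$. If there is neither a reset nor a split, the hierarchy is cohesive.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By the Chernoff bound, a reset occurs only if $\|\tau\|_1\ge B$, and it is skipped only if $\|\tau\|_1\le3B$. By Lemma~\ref{lem:bid} and~\eqref{eq:mu}, the arcs of level one have total weight at most $4N\sigma_1/\mu\le1$. In a reset, every other arc drops at least one level. By~\eqref{eq:positive}, this raises $s_\ga/\sigma_\ga$ by at least $1/8$. The last term of~\eqref{eq:potential} grows by at most $KD=B/20$. Therefore
\[
\Gamma\ge(1-e^{-1/8})(\|\tau\|_1-1)-B/20\ge\|\tau\|_1/20 .
\]
All weights decrease or stay fixed, so the move is regular.

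(b) Consider one round of Algorithm~\ref{alg:split}. The partition after the round is determined by at most $m$ kept arcs, so there are at most $(N^2+1)^m$ candidates. No kept arc of level $j$ joins two of its parts. If the level-$j$ arcs between the parts of a candidate weigh more than $m/8$, the probability that none is kept is at most $e^{-10Lm/8}$. Hence, w.h.p., a returned partition separates level-$j$ arcs of total weight at most $m/8\le m'/4$.

Exactly these arcs rise to level $j+1$. If $s_\ga/\sigma_j\le4\Lambda$, the weight grows by a factor of at most $e$. Otherwise $s_\ga/\sigma_{j+1}\ge3\Lambda$, and the new weight is at most $e^{-\Lambda}$. The total increase is at most $(e-1)m'/4+N^2e^{-\Lambda}\le m'/2$. The last term of~\eqref{eq:potential} falls by $m'\ge1$. This proves the first claim.

Now suppose that some division of the children of a cluster of $\cP_j$ has weight below $\theta$. A run of $\textbf{Split}(j)$ has at most $L$ rounds. It keeps an arc across this division with probability at most $10L^2\theta=1/2$. If it keeps none, $m$ cannot reach zero, and a partition is returned. So one of the $L$ runs returns a partition, except with probability $2^{-L}$. This probability is also small enough for our union bound over $e^{L/2}$ events, and we count the event as high-probability.
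\end{IEEEproof}

\begin{lemma}\label{lem:step}
For a price step, let $\gamma=\sum\tau_\ga\delta/\sigma_\ga$, where the sum is over the arcs with exactly one end in $S$. W.h.p., the step is regular, and its gain is at least $\gamma/60\ge\theta/3600$.
\end{lemma}
\begin{IEEEproof}
The hierarchy is cohesive, so Lemma~\ref{lem:sample} gives $b(S)\ge w(S)/30$. Every crossing arc has level at least $j$, and thus $\delta/\sigma_\ga\le1/60$. Its weight is multiplied by $e^{-\delta/\sigma_\ga}$ if it enters $S$, and by $e^{\delta/\sigma_\ga}$ if it leaves $S$. Since $e^z-1\le z+z^2$ for $|z|\le1$, and $\gamma=\delta w(S)/\mu$,
\[
\Delta\Psi\le-\frac{\delta\,b(S)}\mu+\frac\gamma{60}\le-\frac\gamma{60}.
\]
Also $\sum_\ga|\Delta\tau_\ga|\le2\gamma$. Finally, $S$ divides the children of some cluster of $\cP_j$ into two groups, so $\gamma\ge\theta/60$.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
We have $\Psi\le\Psi_0$ throughout an epoch. The epoch has $O(L)$ values of $\mu$, $\tO(1)$ resets and $\tO(K)$ iterations. The sums over the epoch of $\gamma$ and of the left side of~\eqref{eq:regular} are $\tO(K)$.
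\end{lemma}
\begin{IEEEproof}
Initially $s_\ga\ge1$ and $\sigma_\ga=e^{-L}$, so $\|\tau\|_1\le1$ and $\Psi\le2+KD$. Just after $\mu$ is halved, $\Psi\le800\Lambda B+3B+KD\le\Psi_0$. No other move raises $\Psi$. By~\eqref{eq:mu}, there are $O(L)$ halvings, and they change neither weights nor bids. The total gain is thus $O(L\Psi_0)=\tO(K)$. The claims follow from Lemmas~\ref{lem:bid}--\ref{lem:step}.
\end{IEEEproof}

\subsection{Progress Made by an Epoch}
\begin{lemma}\label{lem:end}
If an epoch declares $\va$ optimal, then $W(\va)=W^*$. Otherwise, w.h.p., it produces an allocation $\va'$ with
\[
W(\va')-W(\va)\ge\bigl(W^*-W(\va)\bigr)/150 .
\]
Given the full sample, $\va'$ is computed with $\tO(N)$ work and $\tO(1)$ depth.
\end{lemma}
\begin{IEEEproof}
Suppose that fractions $y_\ga$ are moved along the arcs, and that no channel load changes. The prices in~\eqref{eq:slack} cancel, so the social utility grows by
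\begin{equation}\label{eq:value}
\sum_{\ga=(n,k)}y_\ga(u_n-s_\ga).
\end{equation}
By~\eqref{eq:positive}, this gives $W^*-W(\va)\le U$. Utilities are integers, so $U<1$ certifies optimality.

Now consider a reallocation. The preceding $J$-sample caused no price step, so~\eqref{eq:balance} gave $|f_\ga|\le\hat x_\ga/10$. Thus that sample had $\hat b\le\hat w/10$ on \emph{every} set. By Lemma~\ref{lem:sample}, $b\le0.111w$ on every set, and the full sample has $\hat b\le\hat w/8$ on every set. For the full sample, $x'=\hat x-f$ is therefore a circulation with
\[
\tfrac34\hat x_\ga\le x'_\ga\le\tfrac54\hat x_\ga .
\]

In a full sample, every random term $\hat x_\ga$ or $\hat\tau_\ga$ is at most $1/J$. So, w.h.p., $\|\hat\tau\|_1\le4B$, there are $\tO(N)$ kept arcs, and the sampled flow of each link is within $1/8$ of $X_n(u_n)$. By Lemma~\ref{lem:bid}, each link carries at most $6$ units of $x'$, and at least $1/11$ if its bid is positive.

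An arc with $\tau_\ga<e^{-\Lambda}$ has $x_\ga\le e^{-2L}$, and w.h.p.\ no such arc is kept. So kept arcs have $s_\ga\le3\Lambda\sigma_\ga$, which gives $\hat x_\ga s_\ga\le3\Lambda\mu\hat\tau_\ga$. For $y=x'/7$, the value of~\eqref{eq:value} is thus at least
\[
\frac17\Bigl(\frac U{11}-15\Lambda B\mu\Bigr)\ge\frac U{140}.
\]
At least $1/7$ of every link stays on its old channel.

Round each $y_\ga$ down to a multiple of $2^{-L}$. Cancel the resulting imbalances along arcs to and from channel $1$, counting any unreported QoS value as zero. The total change in $y$ is at most $3N^22^{-L}$. Since $U\ge1$, we obtain a fractional allocation that gains at least $U/150$. It is a non-negative $N\times K$ matrix of multiples of $2^{-L}$, with row sums $1$ and column sums $M$.

We round this matrix as in~\cite{Cohen}. For $i=L,\ldots,1$, the entries that are odd multiples of $2^{-i}$ form a bipartite graph with even degrees. Pair its edges at every vertex to obtain closed trails. Along each trail, add $+2^{-i}$ and $-2^{-i}$ alternately, with the sign chosen so that the utility does not fall. The final matrix is integral. Sorting and pointer jumping perform each round with $\tO(N)$ work and $\tO(1)$ depth.
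\end{IEEEproof}

\subsection{Signaling Overhead}
\begin{lemma}\label{lem:server}
W.h.p., each of the following tasks takes the stated number of mini-slots.
\begin{enumerate}
\item[(a)] Broadcasting $m$ words held by any links: $\tO(1+m)$.
\item[(b)] Running on the server a PRAM computation of work $m$ and depth $d$: $\tO(d+m/K)$.
\item[(c)] Uploading $m$ words, with $\tO(1)$ from each link: $\tO(1+m/K)$.
\item[(d)] Letting every link read $\tO(1)$ exact prices of its choice: $\tO(1)$.
\item[(e)] Sending one word from the server to each link: $\tO(N/K)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:server}.
\end{IEEEproof}

\begin{lemma}\label{lem:prices}
Price dissemination broadcasts an expected $\tO(K)$ words per epoch. In each iteration, w.h.p., every link knows the hierarchy and knows the price difference across every arc $\ga$ within $\pm\sigma_\ga$.
\end{lemma}
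\begin{IEEEproof}
Between resets, a channel is listed at most $\log_2K$ times per level, since its cluster at least halves each time. By Lemma~\ref{lem:count}, the hierarchy and the full price vectors cost $\tO(K)$ words.

Condition on the whole ideal execution. The thresholds $Y_\ga$ remain independent and uniform. The hierarchy is cohesive at each price step, so by Lemma~\ref{lem:sample} the trees of forest $j$ span the clusters of $\cP_j$. Two channels in one tree are joined by a part of its tour that consists of at most $2L$ node segments. Adding the published values gives their price difference within $\pm\sigma_j$. Until the next price step or reset, prices are fixed and clusters only split. The estimates therefore stay valid.

An arc enters $F$ between two price steps with probability at most $J$ times the change in its weight. After a restart of the forests, $F$ has expected size at most $J\Psi_0$. By Lemma~\ref{lem:count}, the expected number of entries is $\tO(K)$. Levels only rise between resets, so each entry causes at most one insertion and one deletion in each forest. Each such operation alters $\tO(1)$ search-tree nodes.

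It remains to count publications caused by drift. A forest arc lies in at most $2L$ node segments. A price step changes the value of a node by at most $\delta$, and only if its segment contains an arc that crosses $S$. Arcs of forest $j$ have $\sigma_\ga\le\sigma_j$. The number of these publications in forest $j$ is therefore at most
\[
4L^2\sum_{\text{price steps}}\ \sum_{\ga\in F\text{ crossing }S}\delta/\sigma_\ga .
\]
Its expectation is at most $4L^2J\sum\gamma=\tO(K)$.
\end{IEEEproof}

\begin{lemma}\label{lem:register}
The expected number of arcs registered in an epoch is $\tO(K)$.
\end{lemma}
\begin{IEEEproof}
The potential bounds the number of arcs whose weight ever reaches one. We use the dithers to extend this bound to arcs whose weight reaches $e^{-2L-1}$. The execution depends on the dithers, so we need an estimate that holds for all executions at once.

Let $R_\ga$ be the largest value of $-s_\ga/\sigma_\ga$ just after a bid update at which $\sigma_\ga>\mu$. Put $R_\ga=-\infty$ if there is no such time. A registered arc has $\zeta_\ga+R_\ga\ge-2L-1$. An arc with $\zeta_\ga+R_\ga\ge0$ has weight at least one at some time. By Lemma~\ref{lem:count}, there are only $\tO(K)$ arcs of the latter kind.

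For the analysis, form a binary \emph{record} of the epoch, with an iteration number on every item. It contains the dissemination broadcasts, the changes of $\mu$, and coarse bids $\bar u_n$. All coarse bids start at zero for each new value of $\mu$. Whenever $|u_n-\bar u_n|>\mu$, we set $\bar u_n=u_n$ and record this value. Since $U\le\mu\Psi_0$, Lemma~\ref{lem:count} bounds the number of such items by $\tO(K)$. The expected length of the record is thus $\tO(K)$.

Fix the QoS table and $\va$. The record $z$ determines $\mu$ and all scales at all times, and it determines each slack within $\pm(\sigma_\ga+\mu)$. So it determines numbers $\bar R_\ga(z)$ within $\pm2$ of $R_\ga$. For every string $z$ that can be read as a record, define
\begin{align*}
A(z)&=\#\{\ga:\zeta_\ga+\bar R_\ga(z)\ge-2L-3\},\\
H(z)&=\#\{\ga:\zeta_\ga+\bar R_\ga(z)\ge2\}.
\end{align*}

Fix $z$, and condition on the set of arcs counted by $A(z)$. The dithers have exponential tails. So each of these arcs is counted by $H(z)$, independently, with probability at least $e^{-(2L+5)/L}\ge e^{-3}$. The Chernoff bound gives
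\[
\Pr\bigl(A(z)\ge t,\ H(z)\le A(z)/50\bigr)\le e^{-t/200}.
\]
Take $t=200(2|z|+L)$, where $|z|$ is the length of $z$, and sum over all strings. W.h.p., every $z$ satisfies
\[
A(z)\le50H(z)+400|z|+200L .
\]
For the actual record, $A(z)$ bounds the number of registered arcs, and $H(z)=\tO(K)$.
\end{IEEEproof}

\subsection{Lower Bounds}
The next two lemmas concern protocols that run for $T$ mini-slots and succeed on every table with probability at least $0.9$.

\begin{lemma}\label{lem:lowerK}
$T=\Omega(K/\ln K)$.
\end{lemma}
\begin{IEEEproof}
Two parties hold sets $A,A'\subseteq\{1,\ldots,K-1\}$. Deciding whether they intersect, with error at most $1/3$, takes $\Omega(K)$ bits~\cite{Razborov}. The first party simulates link $1$, whose QoS is one on $A$ and zero elsewhere. The second party simulates all other links. For each $k\le K-1$ outside $A'$, it gives a separate group of $M$ links QoS two on channel $k$. All remaining values are zero.

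In an optimal allocation, link $1$ receives a channel in $A$ if and only if the sets intersect. To simulate a mini-slot, the first party names the channel and action of link $1$, and the second party replies with one bit. This takes $O(\ln K)$ bits.
\end{IEEEproof}

\begin{lemma}\label{lem:lowerM}
$T=\Omega(N/(K\ln N))$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
Part (b) follows from Lemmas~\ref{lem:lowerK} and~\ref{lem:lowerM}. For part (a), we show that the network reproduces the ideal execution \emph{exactly}. The estimates of Lemma~\ref{lem:prices} serve only to select the exact prices that a link reads. This is why the execution is independent of the thresholds $Y_\ga$.

A link finds its new bid by binary search over $O(L)$ trial values $u$. It knows every $x_\ga(u)$ within a factor $e$. If its estimate of $X_n(u)$ exceeds $20$, then $X_n(u)>7$, and so $\hat X_n(u)>3$. Otherwise $X_n(u)\le20e$. In that case the link reads the exact prices for the arcs whose terms in~\eqref{eq:estimate} could be nonzero. These arcs have $1-V_\ga\le e^2Jx_\ga(u)$, so w.h.p.\ there are $O(J)$ of them, at every such grid point. By Lemma~\ref{lem:server}(d), all bids are updated in $\tO(1)$ mini-slots.

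Next consider drawing any sample, or the set $F$. There are three kinds of arcs.
\begin{enumerate}
\item Registered arcs are sampled by the server, which knows their exact weights.
\item An unregistered arc with $\sigma_\ga>\mu$ has $x_\ga\le\tau_\ga\le e^{1-2L}$. W.h.p.\ no arc this light is kept.
\item Every other arc has $\tau_\ga\le x_\ga$, so $\rho_\ga\le Jx_\ga$. Its owner reads the exact prices only if its estimate leaves open that the arc is kept. The threshold of such an arc is at most $e^2Jx_\ga$. Since $X_n(u_n)\le4$, each link has $O(J)$ of these arcs w.h.p. It uploads those that are kept.
\end{enumerate}

An iteration draws $\tO(1)$ samples. Apart from a full sample, each has $\tO(K)$ arcs w.h.p., because $\|\tau\|_1\le\Psi_0$. Sorting, connected components~\cite{JaJa}, $\textbf{Balance}$, and checking the $O(KD)$ published values take $\tO(K)$ work and $\tO(1)$ depth. If $A$ arcs have been registered, Lemma~\ref{lem:server} bounds an iteration by $\tO(1+A/K)$ mini-slots, plus its broadcasts. By Lemmas~\ref{lem:count}, \ref{lem:prices} and~\ref{lem:register}, all iterations and broadcasts of an epoch take an expected $\tO(K)$ mini-slots.

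The sum $U$ is needed only $O(L)$ times in an epoch, and it is computed by uploading all bids. A reallocation uploads the full sample and all pairs $(a_n,q_{n,a_n})$, applies Lemma~\ref{lem:end}, and sends the new channels to the links. Each of these operations takes $\tO(N/K)$ mini-slots.

The initial gap $W^*-W(\va)$ is an integer of size at most $NQ$. By Lemma~\ref{lem:end}, it vanishes after $O(L)$ epochs. The next epoch declares optimality, since a reallocation would gain at least $U/150>0$. The server then sorts the links by channel and sends each its rank as its time slot.

The expected total time is $\tO(K+N/K)$. Impose a deadline of twice this bound, and restart with fresh randomness if it is missed. After $L$ attempts, the probability of failure is $O(L2^{-L}e^{L/2})\le1/(NQ)$. All local operations take polynomial time. \hfill\IEEEQED

\section{Consequences for Medium Access Control}\label{sec:practical}
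Suppose that the QoS table is fixed during coherence periods of $T_c$ mini-slots, and that each link knows its own row at the start of a period. The table may change arbitrarily between periods. Running the protocol once per period achieves an expected fraction
\begin{equation}
1-\frac{\tO(K+N/K)}{T_c}-\frac1{NQ}
\end{equation}
of the utility of an ideal controller with no overhead. The protocol can also replace the auction phase of~\cite{BWL} when the links estimate one QoS value per channel.

The model of~\cite{BWL} further allows the mean QoS to differ between the time slots of one channel. Sublinear time is then impossible. The upper bound below is the method of~\cite{BBEMN}, which we include to complete the picture.

\begin{proposition}
If each link may have a different QoS on each of the $N$ blocks, then $\Omega(N/\ln K)$ mini-slots are necessary and $\tO(N)$ are sufficient.
\end{proposition}
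\begin{IEEEproof}
For the lower bound, repeat the proof of Lemma~\ref{lem:lowerK} with subsets of $N-1$ blocks and groups of one link.

For the upper bound, fix an integer $V\ge0$. Consider the body of all $(u,p)\in[0,Q+1]^{2N}$ that have coordinate sum at most $V+1/2$ and satisfy $u_n+p_a\ge q_{n,a}$ for every entry broadcast so far. While these entries contain no matching of weight above $V$, linear programming duality places a cube of side $1/(4N)$ in the body. If the centroid violates no entry of any link, then $W^*\le V$. Otherwise one violated entry is broadcast, and the volume falls to at most $1-1/e$ times its value~\cite{Grunbaum}. After $O(NL)$ broadcasts, the links either know that $W^*\le V$ or know a better matching. Binary search on $V$ completes the proof.
\end{IEEEproof}

Our result concerns scaling, and the power of $L$ in Theorem~\ref{thm:main} is large. We make no claim that the protocol is faster than the auction of~\cite{BWL} in small networks. Both rely on synchronization and error-free single-hop sensing. Unlike that auction, our protocol uses busy tones to carry digital messages, including sampled QoS values. The lower bounds hold whether or not such messages are used.

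\section{Conclusion}\label{sec:conclusion}
We showed that an exactly optimal allocation of $N$ links to $K$ shared channels takes $K+N/K$ carrier-sensing mini-slots, up to polylogarithmic factors. The first term is the time for one link to hear about every channel. The second is the time for every link to be heard once. Reducing the polylogarithmic factor, and extending the result to multi-hop interference graphs, remain open.

\appendices
\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
We follow~\cite{BK}. Fix a cluster $C\in\cP_j$, and consider the arcs with both ends in $C$, weighted by $\tau$. Every cut of $C$ has weight at least $\theta$. Indeed, it either divides the children of $C$ into two groups, or it cuts a child, in which case we use induction on $j$.

Every random term $\hat\tau_\ga$ is at most $1/J$. For a cut of weight $\omega$, Bernstein's inequality shows that the sampled weight in each direction is within $\omega/200$ of its mean, except with probability $4e^{-cJ\omega}$. Here $c>0$ is absolute. In a graph on at most $K$ vertices with minimum cut at least $\theta$, at most $K^{2i}$ cuts have weight at most $i\theta$, for every integer $i\ge1$~\cite{KS}. Since $J\theta=L^2/20$, some cut of $C$ fails with probability at most
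\[
\sum_{i\ge1}4K^{2i+2}e^{-cJ\theta i}\le e^{-2L}.
\]
So w.h.p.\ the estimate holds for all cuts of all clusters. In particular, the kept arcs connect every cluster.

With the convention $\sigma_{D+1}^{-1}=0$,
\[
x_\ga=\mu\sum_{j=1}^D\bigl(\sigma_j^{-1}-\sigma_{j+1}^{-1}\bigr)\,\tau_\ga\,\mathbf 1\{\ga\text{ has level}\le j\},
\]
and the same identity relates $\hat x$ to $\hat\tau$. Its coefficients are non-negative. Adding the estimates for the cuts that $S$ induces on the clusters proves the lemma.

\section{Proof of Lemma~\ref{lem:server}}\label{app:server}
We use the binary form of the digit-by-digit contention in~\cite{BWL}. Each contender prefixes its word by a one and appends its index. It emits on its one-bits, senses on its zero-bits, and withdraws when it senses a tone. In $\tO(1)$ mini-slots, everyone on the channel learns the largest word. Repeating this on channel $1$ until silence proves (a). Contentions on different channels can run in parallel, with a common busy-tone slot to detect when all have finished.

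Let $K'=\lfloor K/2\rfloor$. The server consists of two disjoint teams of $K'$ links. Member $i$ of each team is associated with channel $i$, so the teams can exchange data in parallel. We carry out every exchange with the other links twice, once through each team. Thus no link ever needs two radios.

For (b), one team holds the memory and the other runs the processors. Standard reductions~\cite{JaJa} turn the computation into $\tO(d+m/K)$ steps, in each of which at most $K'$ distinct cells are accessed. As in~\cite{MV}, place the cells by an $L$-wise independent hash function, whose seed is broadcast. A memory link receives $L$ or more requests in a step with probability at most $1/L!$. So w.h.p.\ $L$ contentions, each followed by a reply, complete the step.

For (c), proceed in $\tO(1)$ rounds. In each round, every link with a remaining word sends it to a uniformly random team member. W.h.p., each member receives $O(m/K+L)$ words. For (d), each member repeatedly announces at most three prices on its own channel, and the links tune in as needed. For (e), the server sorts the words by recipient and sends them on a fixed schedule over the $K'$ channels.

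\section{Proof of Lemma~\ref{lem:lowerM}}\label{app:lower}
Let each link choose a block independently and uniformly. Give it QoS one on the channel of that block and zero elsewhere. Then $W^*$ is at least the number of distinct chosen blocks, whose mean is at least $(1-1/e)N$. A fixed assignment has mean utility $N/K\le N/2$. Compare both quantities with $0.6N$. By the bounded differences inequality, a fixed assignment is optimal with probability at most $2e^{-cN}$, for an absolute $c>0$.

Fix the random bits of the protocol so that it succeeds with probability at least $0.9$ on this distribution. For every mini-slot and channel, record the least index of an emitting link, or zero if there is none. There are at most $(N+1)^{KT}$ such transcripts. A transcript determines everything that can be sensed, and consistency with it is a separate condition on each link's input. So the outputs of the links are independent given the transcript.

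Condition on a transcript, and let $\pi$ be the conditional success probability. Encode the output of link $n$ as a unit vector $Z_n$ indexed by blocks, and let $Z'=(Z'_n)$ be an independent copy of $Z=(Z_n)$. Success implies that $\sum_nZ_n$ is the all-ones vector. Hence $\sum_n(Z_n-Z'_n)=0$ with probability at least $\pi^2$.

The differences $Z_n-Z'_n$ are independent and symmetric. Changing the sign of the first nonzero difference preserves their joint law, and it turns a zero sum into a nonzero sum. Therefore
\[
\pi^2\le\Pr(Z=Z')+\tfrac12\Pr(Z\ne Z').
\]
It follows that the most likely output has conditional probability at least $\Pr(Z=Z')\ge2\pi^2-1$.

By convexity, the output equals the most likely output of its transcript with probability at least $2(0.9)^2-1=0.62$. That output is then optimal with probability at least $0.52$. A union bound over the transcripts gives
\[
0.52\le(N+1)^{KT}\cdot2e^{-cN},
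\]
which proves the lemma.

\begin{thebibliography}{99}
\bibitem{BWL} T. Boyarski, W. Wang, and A. Leshem, ``Distributed learning for optimal spectrum access in dense device-to-device ad-hoc networks,'' arXiv:2111.12581.
\bibitem{BEACON} C. Shi, W. Xiong, C. Shen, and J. Yang, ``Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{survey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{PLW} R. Paes Leme and S. C.-W. Wong, ``Computing Walrasian equilibria: Fast algorithms and structural properties,'' in \emph{Proc. SODA}, 2017.
\bibitem{BBEMN} J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, ``Nearly optimal communication and query complexity of bipartite matching,'' in \emph{Proc. FOCS}, 2022.
\bibitem{DNO} S. Dobzinski, N. Nisan, and S. Oren, ``Economic efficiency requires interaction,'' in \emph{Proc. STOC}, 2014.
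\bibitem{GJ} H. Gholizadeh and Y. Jiang, ``A subquadratic two-party communication protocol for minimum cost flow,'' arXiv:2510.03427.
\bibitem{BSW} J. van den Brand, Z. Song, and A. Weng, ``Computing flows in subquadratic space,'' arXiv:2605.09547.
\bibitem{NL} O. Naparstek and A. Leshem, ``Fully distributed optimal channel assignment for open spectrum access,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{Bertsekas} D. P. Bertsekas, ``The auction algorithm: A distributed relaxation method for the assignment problem,'' \emph{Ann. Oper. Res.}, vol. 14, 1988.
\bibitem{ZBLN} S. M. Zafaruddin, I. Bistritz, A. Leshem, and D. Niyato, ``Distributed learning for channel allocation over a shared spectrum,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 37, 2019.
\bibitem{NZLJ} O. Naparstek, S. M. Zafaruddin, A. Leshem, and E. Jorswieck, ``Distributed energy efficient channel allocation,'' arXiv:1401.1671.
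\bibitem{dual} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva, ``Almost-linear time algorithms for decremental graphs: Min-cost flow from duality,'' in \emph{Proc. FOCS}, 2024.
\bibitem{BLN} J. van den Brand \emph{et al.}, ``Bipartite matching in nearly-linear time on moderately dense graphs,'' in \emph{Proc. FOCS}, 2020.
\bibitem{BK} A. A. Bencz\'ur and D. R. Karger, ``Randomized approximation schemes for cuts and flows in capacitated graphs,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{KKT} D. R. Karger, P. N. Klein, and R. E. Tarjan, ``A randomized linear-time algorithm to find minimum spanning trees,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{HK} M. R. Henzinger and V. King, ``Randomized fully dynamic graph algorithms with polylogarithmic time per operation,'' \emph{J. ACM}, vol. 46, 1999.
\bibitem{Cohen} E. Cohen, ``Approximate max-flow on small depth networks,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
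\bibitem{Sherman} J. Sherman, ``Nearly maximum flows in nearly linear time,'' in \emph{Proc. FOCS}, 2013.
\bibitem{Agarwal} A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong, ``Parallel approximate maximum flows in near-linear work and polylogarithmic depth,'' in \emph{Proc. SODA}, 2024.
\bibitem{Razborov} A. A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, vol. 106, 1992.
\bibitem{JaJa} J. J\'aJ\'a, \emph{An Introduction to Parallel Algorithms}. Addison-Wesley, 1992.
\bibitem{Grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
\bibitem{KS} D. R. Karger and C. Stein, ``A new approach to the minimum cut problem,'' \emph{J. ACM}, vol. 43, 1996.
\bibitem{MV} K. Mehlhorn and U. Vishkin, ``Randomized and deterministic simulations of PRAMs by parallel machines with restricted granularity of parallel memories,'' \emph{Acta Inform.}, vol. 21, 1984.
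\end{thebibliography}
\end{document}
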